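# FIGURES OF FINITE PERIMETER ARE DETERMINED BY SPECTRA OF BOUNDED ORDER

Claude

*Autonomous unpublished manuscript*

**Introduction.** This paper asks how much of a shape survives when it is examined a few points at a time, in a random position. Throw a rigid probe of $k$ points onto a figure, and record how often all the points land inside. One point measures the volume. Two points give the distribution of distances, which does not determine even a convex polygon [13]. We show that a number of points depending only on the dimension determines every bounded figure of finite perimeter.

Let $G$ be the group of all isometries of $\mathbb R^d$, or the group of orientation-preserving ones. A *picture* is a nonnegative, compactly supported function $F$ of bounded variation on $\mathbb R^d$. A *solid* is a bounded set of finite perimeter, identified with its characteristic function. Convex bodies, polyhedra and bounded Lipschitz domains are solids. The *spectrum of order $k$* of $F$ is the function

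$$\operatorname{Sp}_F(x_1,\dots,x_k;s_1,\dots,s_k)=\text{Haar measure of }\{g\in G: F(gx_i)>s_i\text{ for all }i\},$$

where $x_i\in\mathbb R^d$ and $s_i>0$. Repetitions are allowed, so lower orders are included. For solids we omit the thresholds.

**Main Theorem.** *For every $d$ there is a number $k(d)$ such that any two pictures on $\mathbb R^d$ with the same spectrum of order $k(d)$ satisfy $F'=F\circ g$ almost everywhere, for some $g\in G$.*

The order does not depend on the size, perimeter, number of components or symmetries of the figure. If the probe is made of receptors of positive radius, each responding when it meets the figure, no regularity is needed. Write $X^\epsilon$ for the closed $\epsilon$-neighborhood of $X$.

**Corollary 1.** *Let $X,Y$ be arbitrary nonempty compact subsets of $\mathbb R^d$. If $X^\epsilon$ and $Y^\epsilon$ have the same spectrum of order $k(d)$, they are congruent. If this holds for arbitrarily small $\epsilon>0$, then $X$ and $Y$ are congruent.*

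Our proof gives no useful value of $k(d)$. We also leave open whether point probes of bounded order determine measurable sets of infinite perimeter.

**Motivation of This Study.**

(a) *Geometric spectra.* Minsky and Papert [14, §§II, V] showed that an invariant perceptron of order $k$ sees a figure only through its counts of configurations of at most $k$ points. They exhibited figures confused at order 2, related the subject to Novikoff's integral geometry [16], and left its theory undeveloped. The first question for that theory is whether every order confuses some pair of figures. Corollary 1 follows their convention that a receptor is active when it contains a point of the figure.

(b) *Earlier results.* All orders together determine a figure, as in Gromov's reconstruction theorem [10]. For translations alone, order 3 suffices [21]. With rotations, bounded order is known under genericity or nonsingularity assumptions [4], [12]. For finite sets there are bounds logarithmic in the number of points [1]. The closest result is that of Pebody, Radcliffe and Scott [18], who proved that order 18 determines every finite subset of the plane. The finite question in three dimensions is recorded as open in [15].

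(c) *Mathematical aspects.* In §V we cut a picture down to a finite subset of a group by intersecting moved copies of its boundaries. The resulting finite problem occupies §§I–IV. Its main outside ingredient is Breuillard's height gap theorem [5]. Becker and Breuillard [2] used that theorem to keep the norms of certain averaging operators away from 1, and asked when such norms must be near 0. We need, and prove in §II, a power estimate of the latter kind for unitary groups.

## I. Correlations on a group.

Let $\Gamma$ be an abstract group, and let $(f_\alpha)$ be a family of finitely supported functions from $\Gamma$ to the nonnegative integers. Its *correlations of degree $j$* are the numbers

$$\sum_{x\in\Gamma}f_{\alpha_1}(x\gamma_1)\cdots f_{\alpha_j}(x\gamma_j).$$

Let $\rho(\Gamma)$ be the least $r\ge2$ such that any two families with the same correlations of degrees $\le r$ satisfy $f'_\alpha(x)=f_\alpha(ux)$ for a single $u\in\Gamma$.

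It is enough to verify this for single functions. A finite family is encoded by $\sum B^if_i$ with $B$ large. An infinite family then follows by the finite intersection property, since only finitely many $u$ carry one nonzero function to another. Extension by zero shows that passing to a subgroup does not increase $\rho$, and that a common bound for the finitely generated subgroups is a bound for $\Gamma$.

The next two lemmas are essentially known [17], [18], [19].

**Lemma 1.** *If $N$ is normal in $\Gamma$, then $\rho(\Gamma)\le\rho(N)\rho(\Gamma/N)$.*

Proof. Let $f,f'$ have equal correlations up to the stated degree. For $j\le\rho(N)$ define functions on $\Gamma/N$ by

$$D_{\gamma_1\dots\gamma_j}(xN)=\sum_{\nu\in N}\prod_i f(x\nu\gamma_i).$$

Their correlations of degree $\le\rho(\Gamma/N)$ are sums of correlations of $f$ of degree $\le\rho(N)\rho(\Gamma/N)$. After translating $f$, therefore, every $D$ equals the corresponding $D'$. At $x=1$ this says that the families $\nu\mapsto f(\nu\gamma)$ and $\nu\mapsto f'(\nu\gamma)$, indexed by $\gamma\in\Gamma$, have equal correlations on $N$ up to degree $\rho(N)$. One more translation makes them equal. Q.E.D.

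**Lemma 2.** *A finite group has $\rho(\Gamma)\le2|\Gamma|$. An abelian group whose finite subgroups are each generated by $n$ elements has $\rho(\Gamma)\le3\cdot6^n$.*

Proof. In the finite case put $v_x=(f(x\gamma))_\gamma$, and define $v'_x$ likewise. A polynomial of degree $\le2|\Gamma|$ has the same sum over the $v_x$ as over the $v'_x$. The polynomial $\prod_x\|v-v_x\|^2$ shows that $v'_1$ is some $v_u$.

Order $\mathbb Z^s$ lexicographically, and let $a$ and $a+\gamma$ be the extreme points of the support of $f$. The correlation of degree 2 determines $\gamma$ and $f(a)f(a+\gamma)$. That of degree 3 then determ$f(a+y)$ for every $y$. So $\rho(\mathbb Z^s)\le3$.

Finally, an integer-valued function on a finite cyclic group is determined up to translation by its correlations of degree at most 6 (Grünbaum and Moore [11]; see also [17]). Apply Lemma 1. Q.E.D.

## II. Averaging operators of matrix groups.

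In this section and the next, matrices have size $n\ge2$, we put $D=n^2$, and constants depend only on $n$.

Let $\lambda$ be the left regular representation of a discrete group. For a finitely supported probability $\mu$, let $\|\mu\|$ be the norm of $\lambda(\mu)=\sum\mu(g)\lambda(g)$. This does not depend on the ambient group. It cannot decrease under a homomorphism, as one sees by replacing a vector by its $\ell^2$ norms on the fibers. Write $M_E$ for the average of $\lambda(g)$ over a finite set $E$.

Call a probability $\mu$ on $U(n)$ *$\beta$-spread* if every proper complex subspace of the span of its support has mass at most $\beta$. Let $\mathcal A(\mu)$ be the algebra generated by the $g^{-1}h$, with $g,h$ in the support. It is closed under adjoints. For finite sets, both notions refer to the uniform measure.

**The Gap Theorem.** *There are constants $C,\tau>0$ such that $\|\mu\|\le C\beta^\tau$ whenever $\mu$ is $\beta$-spread and $\mathcal A(\mu)$ is not commutative.*

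*Heights.* Let $K$ be a number field. Give each place $v$ the weight $w_v=[K_v:\mathbb Q_v]/[K:\mathbb Q]$. Then $\sum w_v\log|a|_v=0$ for $a\ne0$, and the archimedean weights have sum 1.

Let $\mathcal X_v$ be the space of norms on $K_v^n$, up to positive multiples. We take Euclidean or Hermitian norms at archimedean places and ultrametric norms elsewhere. Write $\|Y\|_{x\to y}$ for the operator norm, and put

$$\Delta_v(x,y)=\log\|1\|_{x\to y}+\log\|1\|_{y\to x}.$$

We use two standard facts [6], [9]. Any two norms have a common orthogonal basis. Also $\mathcal X_v$ carries an invariant proper CAT(0) metric, comparable with $\Delta_v$ within a factor depending only on $n$.

Let $\mathcal X$ consist of the families $(x_v)$ that are standard at almost all places. The group $PGL_n(K)$ acts on $\mathcal X$ and preserves $\Delta=\sum w_v\Delta_v$. For a finite set $E$ define

$$\operatorname{ht}(E)=\inf_{c,c'\in\mathcal X}\ \max_{g\in E}\Delta(gc,c').$$

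Note that $\operatorname{ht}(E^{-1})=\operatorname{ht}(E)$. Call $E$ *generic* if any $D$ of its members are linearly independent, and so are their inverses.

We quote two theorems.

(A) A virtually solvable subgroup of $GL_n(\mathbb C)$ has a triangularizable subgroup of index at most $J=J(n)$ [20, Chapters 3 and 10].

(B) For finite $A\subset GL_n(K)$ put $h(A)=\sum w_v\log^+\max_{g\in A}\|g\|_v$, using the standard norms. If $A$ generates a group that is not virtually solvable, then $\lim h(A^j)/j\ge\varepsilon(n)>0$ [5].

Fix an integer $m>\max(8,J)D$.

**Lemma 3.** *Let $E\subset SL_n(K)$ be generic, with $|E|=m$ and $\Delta(gc,c')\le s$ for all $g\in E$. Then $s$ is at least a positive constant. Moreover, for any $x,y\in\mathcal X$, some $g\in E$ satisfies*

$$\Delta(gx,y)\ge\tfrac12\Delta(x,c)+\Delta(y,c')-C_1s.$$

Proof. A coset of a triangularizable group spans a proper subspace. So by (A), the group generated by $A=E^{-1}E$ is not virtually solvable. Computing the limit in (B) with the norms $c_v$ gives

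$$\varepsilon(n)\le\sum_{a\in A}\Delta(ac,c)\le2m^2s.$$

Now fix a place. Choose bases of determinant 1 that are orthogonal for $c$ and for $c'$. Scale each norm so that the lengths of its basis vectors have product 1. Write $\|Y\|=\|Y\|_{c\to c'}$. Then $\log\|g\|\le\Delta_v(gc,c')$ for $g\in E$.

The determinant formed from the entries of $D$ matrices $Y_i$ has absolute value at most $\kappa_v\prod\|Y_i\|$, where $\kappa_v=D!$ at archimedean places and $\kappa_v=1$ elsewhere. For $B=\{g_1,\dots,g_D\}\subset E$, let $\theta_B\in K^\times$ be this determinant, and put

$$\eta_v(B)=\log(\kappa_v^2/|\theta_B|_v)+\sum_i\Delta_v(g_ic,c')\ \ge\ 0.$$

The product formula gives $\sum w_v\eta_v(B)\le Ds+2\log D!\le Cs$. Expanding a matrix $Y$ in the basis $B$ by Cramer's rule gives

$$\|Y\|_{x\to y}\le e^{\eta_v(B)}\,\|Y\|\max_i\frac{\|g_i\|_{x\to y}}{\|g_i\|}.$$

Take common orthogonal bases for $(x,c)$ and for $(c',y)$. Let $Y$ send the basis vector maximizing $c/x$ to the one maximizing $y/c'$, and kill the others. Then $\|Y\|_{x\to y}=\|1\|_{x\to c}\|Y\|\|1\|_{c'\to y}$.

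Let $\eta_v$ be the sum of all the $\eta_v(B)$ and of their analogues for $E^{-1}$. It follows that all but $D-1$ members of $E$ satisfy

$$\|g\|_{x\to y}\ge e^{-\eta_v}\|1\|_{x\to c}\,\|g\|_{c\to c'}\,\|1\|_{c'\to y}.$$

The corresponding statement holds for inverses. Multiplying the two, all but $2D\le m/4$ members satisfy

$$\Delta_v(gx,y)\ge\Delta_v(x,c)+\Delta_v(y,c')-2\eta_v.$$

For the others, the triangle inequality gives the lower bound $\Delta_v(y,c')-\Delta_v(x,c)-\Delta_v(gc,c')$. Average over $E$ and sum over places. Q.E.D.

The splitting in the next proof resembles the "ping-pong with overlaps" of [2].

**Lemma 4.** *Let $E\subset SL_n(K)$ be generic, with $|E|\ge m$ and $\Delta(gc,c')\le s$ on $E$. If $\Delta(wc,c)>C_2s$, where $C_2=2C_1+1$, then*

$$\|M_E\lambda(w)M_E^*\|\le2\sqrt{m/|E|}.$$

Proof. Put $\ell(u)=\Delta(uc',c')$. The operator averages the moves $u\mapsto u'=awb^{-1}u$, with $a,b\in E$. We have $\ell(u')=\Delta(bx,uc')$, where $x=w^{-1}a^{-1}c'$ satisfies $\Delta(x,c)>2C_1s$.

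By Lemma 3, for given $u,a$, fewer than $m$ choices of $b$ give $\ell(u')\le\ell(u)$. Symmetrically, for given $u',b$, fewer than $m$ choices of $a$ give $\ell(u)\le\ell(u')$. So the matrix of the operator is a sum of two nonnegative matrices, each with line sums at most $m/|E|$ in one direction and at most 1 in the other. Apply Schur's test. Q.E.D.

Square-root growth under nonpositive curvature also appears in [5, Proposition 2.9]. We need it for products of different sets.

**Lemma 5.** *Let $E_1,\dots,E_L$ be nonempty sets of at most $m+1$ elements. If $\Delta(wc,c)\le\sigma$ for all $w\in E_L\cdots E_1$, then $\operatorname{ht}(E_j)\le C_3\sigma/\sqrt L$ for some $j$.*

Proof. Choose $g_j\in E_j$ uniformly and independently. Work at one place, with its CAT(0) metric, and put $z_j=g_j\cdots g_1c$. We shall find points $b_0,\dots,b_L$ with

$$\sum_j\mathbb E\operatorname{dist}(g_jb_{j-1},b_j)\le C\sqrt L\ \mathbb E\operatorname{dist}(z_L,c).\tag{1}$$

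If the right side vanishes, every $z_j$ is deterministic and we take $b_j=z_j$. At almost all places this is the standard norm. Otherwise rescale the metric so that the last expectation is 1.

Let $b_j$ minimize $\Psi_j(b)=\mathbb E\sqrt{1+\operatorname{dist}(z_j,b)^2}$, with minimum $\psi_j$. Since $\psi_j=\mathbb E\Psi_{j-1}(g_j^{-1}b_j)$, we have $1=\psi_0\le\dots\le\psi_L\le2$. In particular, $\operatorname{dist}(z_j,b_j)\le4$ with probability at least $1/2$.

In the Euclidean plane, $\sqrt{1+|x|^2}$ is convex, with Hessian at least $26^{-3/2}$ for $|x|\le5$. Put $r=\operatorname{dist}(b,b_j)$. For $r\le1$, CAT(0) comparison at the midpoint of $b$ and $b_j$ gives $\Psi_j(b)-\psi_j\ge r^2/C$. Convexity then gives $\Psi_j(b)-\psi_j\ge\min(r,r^2)/C$ for all $r$.

Hence the distances $r_j=\operatorname{dist}(g_jb_{j-1},b_j)$ satisfy $\sum\mathbb E\min(r_j,r_j^2)\le C$. Since $r\le L^{-1/2}+L^{1/2}\min(r,r^2)$, this proves (1).

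Sum (1) over places and take the best $j$. The maximum over $E_j$ is at most $m+1$ times the mean. Q.E.D.

**Proposition.** *Every finite generic $E\subset GL_n(\mathbb C)$ satisfies $\|M_E\|\le C|E|^{-1/C}$.*

Proof. Consider the $\mathbb Q$-algebra generated by the entries of $E$ and the inverses of the determinants that express invertibility and genericity. It has a homomorphism to $\overline{\mathbb Q}$. Apply this and divide out scalars, neither of which decreases the norm. We may thus work in $PGL_n(K)$, with representatives of determinant 1.

Let $L$ be a large even constant, to be fixed at the end. Put

$$\delta=\tfrac12\|M_E\|,\quad\delta_1=(\delta^2/4)^L,\quad\delta_2=(\delta_1/2)^{(m+1)^L},\quad N=\lceil64m/\delta_1^2\rceil.$$

Since $\delta\le1/2$, the numbers $1/\delta_1,1/\delta_2,N$ are bounded by fixed powers of $1/\delta$. Suppose that $|E|$ exceeds a sufficiently large fixed power of $1/\delta$. We derive a contradiction.

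Discard fewer than $N$ elements so that $|E|=tN$. The norm remains greater than $\delta$. Partition $E$ into blocks $E_1,\dots,E_t$, each having least height among the $N$-element subsets of what remains.

Choose a unit vector $f\ge0$ with $\|M_E^*f\|\ge\delta$, and put $\xi_i=M_{E_i}^*f$. Then $\|\sum\xi_i\|^2\ge\delta^2t^2$ and $\|\xi_i\|\le1$. So for some $i$,

$$\sum_{j>i}\langle\xi_i,\xi_j\rangle\ge\delta^2t/4.$$

The union $E'$ of the blocks after $E_i$ therefore has $|E'|\ge\delta^2|E|/4$ and $\|M_{E'}\xi_i\|\ge\delta^2/4$. By the spectral theorem and Hölder's inequality,

$$\langle(M_{E'}^*M_{E'})^{L/2}\xi_i,\xi_i\rangle\ge\delta_1.$$

Thus a proportion at least $\delta_1/2$ of the words $w=g_L^{-1}g_{L-1}\cdots g_2^{-1}g_1$ in $E'$ have $\langle\lambda(w)\xi_i,\xi_i\rangle\ge\delta_1/2$. Call these words good.

Let $s=\operatorname{ht}(E_i)$, which is positive by Lemma 3. Choose $c,c'$ with $\Delta(gc,c')\le2s$ on $E_i$. By Lemma 4 and the choice of $N$, every good word has $\Delta(wc,c)\le2C_2s$.

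Now draw $m+1$ independent letters for each of the $L$ positions. All the resulting words are good with probability at least $\delta_2$. This is Jensen's inequality applied one position at a time, as in Erdős's box theorem [7]. By Lemma 5, with probability at least $\delta_2/L$, a random choice of $m+1$ members of $E'$ has height at most

$$s'=2C_2C_3s/\sqrt L.$$

Repetitions have probability less than $\delta_2/2L$. So there is an $m$-element set $E_0$ such that at least $\delta_2|E'|/2L\ge N$ members $g$ of $E'$ satisfy $\operatorname{ht}(E_0\cup\{g\})\le s'$.

For each such $g$ choose $c_g,c'_g$ with $\Delta(ac_g,c'_g)\le2s'$ for all $a\in E_0\cup\{g\}$. Lemma 3, applied to $E_0$, shows that all these pairs lie within $Cs'$ of one another. Hence these $g$ form a set of height at most $C_4s'$, with $C_4$ independent of $L$. Fix $L$ so that $C_4s'<s$. This contradicts the choice of $E_i$. Q.E.D.

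Proof of the Gap Theorem. The image $\check\mu$ of $\mu$ under inversion is $\beta$-spread, since inverses are adjoints. The convolution of a $\beta$-spread and a $\beta'$-spread measure is $(\beta+\beta')$-spread, as one sees by testing a linear functional on one factor at a time.

So $\nu=(\check\mu*\mu)^{*D}$ is $2D\beta$-spread, its support spans $\mathcal A(\mu)$, and $\|\nu\|=\|\mu\|^{2D}$. Project $\mathcal A(\mu)$ onto a full matrix factor of size at least 2. The image $\nu'$ gives mass at most $2D\beta$ to each proper subspace.

Draw $N=\lceil\beta^{-1/2D}\rceil$ independent samples from $\nu'$. They are distinct and generic except with probability at most $CN^D\beta\le C'\beta^{1/2}$. The expectation of their averaging operator is $\lambda(\nu')$. The Proposition gives $\|\nu\|\le\|\nu'\|\le CN^{-1/C}+C'\beta^{1/2}$. Q.E.D.

## III. Tuples with few copies.

Let $\Gamma\subset U(n)$ be a group containing no scalar except 1, and let $S\subset\Gamma$ be finite and nonempty. The *size* of a set $P$ will mean $|P|/|S|$.

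A *projection* is an orthogonal projection other than 0 and 1. Put $q=2^n$. Among any $q$ distinct projections, two fail to commute. For a tuple $T\in S^k$, put

$$C(T)=\{h\in\Gamma:hT\in S^k\}.$$

**The Isolation Theorem.** *There are constants $k,M$ such that every $S$ has a tuple $T\in S^k$ with one of the following properties:*

(i) *$|C(T)|\le M$;*

(ii) *there is a set $\mathcal F$ of at most $M$ projections such that each $h\in C(T)$ satisfies $[heh^{-1},f]=0$ for some $e,f\in\mathcal F$.*

We first account for the overlaps between $S$ and its translates. Given sets $P_e\subset S$ indexed by projections, put

$$R_e(h)=\{t\in S\cap h^{-1}S:\ t\notin P_e\ \text{ or }\ ht\notin P_{heh^{-1}}\}.$$

The *remainder* $R(h)$ is a smallest of these sets as $e$ varies.

**Lemma 6.** *There is a constant integer $\gamma\ge1$ such that, for any $0<\delta_0\le1/2$, the sets $P_e$ can be chosen so that:*

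(a) *$gP_e\cap P_f$ has size at most $\delta_0$ whenever $g\in\Gamma$ and $[geg^{-1},f]\ne0$;*

(b) *for $0<w\le1/2$, at most $w^{-\gamma}$ projections have $P_e$ of size $\ge w$;*

(c) *for $0<w\le\delta_0$, at most $w^{-\gamma}$ elements have $R(h)$ of size $\ge w$.*

Proof. Put $\delta_{j+1}=\delta_j^B$, with $B$ a large constant. We use the following count twice. Suppose $N$ subsets of $S$ belong to distinct projections, and those belonging to noncommuting projections meet in size at most $\omega$. Then

$$\text{the sum of their sizes is at most }q+N^3\omega.\tag{2}$$

Indeed, a point outside those intersections lies in fewer than $q$ of the sets.

*Patches.* A pair $(P,e)$ is a *patch of level $j$* if there is a $\delta_{j+1}$-spread set $L\subset\Gamma$ with $e\in\mathcal A(L)$, such that each $t\in P$ has $ht\in S$ for a proportion at least $\delta_j/4$ of the $h\in L$. Its translates $(gP,geg^{-1})$ are patches too, by means of $Lg^{-1}$.

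Let two patches of level $j$ have noncommuting projections. The convolution of the uniform measures on $L'$ and $L^{-1}$ is $2\delta_{j+1}$-spread. Its algebra contains both $h\mathcal A(L)h^{-1}$ and $h\mathcal A(L')h^{-1}$, for $h\in L$, and so is not commutative. Also

$$(\delta_j/4)^2|P\cap P'|\le\langle M_L^*1_S,M_{L'}^*1_S\rangle.$$

By the Gap Theorem,

$$P\cap P'\text{ has size at most }C\delta_j^{-2}\delta_{j+1}^\tau.\tag{3}$$

*Construction.* Begin with all $P_e$ empty. For $j=0,1,\dots$, repeat the following step while more than $\delta_{j+1}^{-D}$ elements have remainders of size greater than $\delta_j$.

Among those elements find a $\delta_{j+1}$-spread set $L$ with at least two members. To do so, pass to an overpopulated proper subspace as long as one exists. This can happen at most $D-1$ times.

Since $\|M_L\|\ge\delta_j$, the Gap Theorem shows that $\mathcal A(L)$ is commutative. It contains a nonscalar matrix, hence a projection $e$. The projection $e'=heh^{-1}$ is the same for all $h\in L$, and lies in $\mathcal A(L^{-1})$. Add to $P_e$ the largest patch in $S$ defined by $L$, and to $P_{e'}$ the one defined by $L^{-1}$.

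The mean size of $R_e(h)$ over $L$ falls from more than $\delta_j$ to at most $\delta_j/2$. So the total size of the sets $P_f$ grows by at least $\delta_j/4$. After $r$ steps at this level, (2) and (3), applied to the patches of this level, give

$$r\delta_j/4\le q+C(2r)^5\delta_j^{-2}\delta_{j+1}^\tau.$$

For large $B$ this fails at $r=\lceil8q/\delta_j\rceil$. Thus at most $16q/\delta_j$ patches are added at level $j$.

Only $|S|^2$ elements can have nonempty remainders, so the construction ends. Remainders never grow. Hence, if $\delta_{j+1}<w\le\delta_j$, at most $\delta_{j+2}^{-D}\le w^{-DB^2}$ of them have size $\ge w$. This proves (c).

*Different levels.* Let $P_e^j$ be the union of the patches added to $P_e$ at levels $\ge j$. We prove by downward induction that

$$gP_e^j\cap P_f^j\text{ has size at most }\delta_j\quad\text{if }[geg^{-1},f]\ne0.\tag{4}$$

Let $(P,e)$ be any patch of level $j$, defined by $L$, and let $U=P_f^{j+1}$ with $[e,f]\ne0$. Draw $h_1,\dots,h_q$ independently from $L$.

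A linear equation $hf=f'h$ cannot hold throughout $L$, since $f$ would then commute with $\mathcal A(L)$. So any two of the $h_ifh_i^{-1}$ coincide with probability at most $\delta_{j+1}$. If all are distinct, two fail to commute, and by induction $\bigcap h_iU$ has size at most $\delta_{j+1}$.

Writing $p(y)=\Pr_{h\in L}[y\in hU]$, we obtain $\sum_{y\in S}p(y)^q\le q^2\delta_{j+1}|S|$. By Hölder's inequality,

$$\frac{\delta_j}4|P\cap U|\le\sum_{y\in S}p(y)\le(q^2\delta_{j+1})^{1/q}|S|.$$

Summing over patches, the size in (4) is at most

$$\delta_{j+1}+C\delta_j^{-4}\delta_{j+1}^\tau+C\delta_j^{-2}\delta_{j+1}^{1/q},$$

which is at most $\delta_j$ for large $B$. This proves (4), and (a) is the case $j=0$.

For (b), take the least $j$ with $\delta_j\le(w/4q)^3$. At most $Cw^{-3}$ projections received patches before level $j$. By (2) and (4), fewer than $\lceil2q/w\rceil$ of the others have $P_e$ of size $\ge w$. Q.E.D.

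Proof of the Isolation Theorem. We begin with an estimate. Suppose a family of subsets of $S$ has sizes less than $w\le1/2$, and for each $u\le w$ at most $u^{-\gamma}$ members have size $\ge u$. Sum over dyadic ranges of sizes. For $l\ge4\gamma+2$, the probability that $l$ random points lie together in some member is at most

$$2^{\gamma+1}w^{l-\gamma}\le w^{l/2}.\tag{5}$$

Put $a=4\gamma+2$, $b=7\gamma^2+a+1$ and $k=24b$. Divide $S^k$ into classes under left translation. The class of $T$ has $|C(T)|$ members. Define $\epsilon$ by writing the number of classes as $\epsilon^b|S|^k$.

If $\epsilon$ is at least a fixed positive constant, (i) holds. So assume $\epsilon$ is sufficiently small, and apply Lemma 6 with $\delta_0=\epsilon^{7\gamma}$.

Call $e$ *popular* if $P_e$ has size at least $\epsilon^3$. Let $\mathcal E(t)$ be the set of popular $e$ with $t\in P_e$. Call $t$ *good* if these projections commute, in which case $|\mathcal E(t)|<q$. By (a) and (b), the bad points have size at most $\epsilon^{-6\gamma}\delta_0\le\epsilon$.

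*Step 1. There is a set $\mathcal F_0$ of at most $aq$ projections whose sets $P_f$ cover $S$, except for size at most $\epsilon$.*

Suppose not. Consider the tuples whose first $a$ entries are good and whose next $a$ entries avoid $P_e$ for all $e\in\bigcup_{i\le a}\mathcal E(t_i)$. They form a proportion at least $\epsilon^a/2$ of $S^k$.

Tuples in classes with at most $\delta_0^{-\gamma}$ members form a proportion at most $\epsilon^{a+1}$. By (c), every other tuple has some $h\in C(T)$ whose remainder has size less than $\delta_0$. Among its first $2a$ entries, either $a$ lie in $R(h)$, or $a+1$ lie in one $P_e$. In the second case both groups of entries meet $P_e$, so for the tuples under consideration $e$ is not popular. Thus (5) gives

$$\epsilon^a/2\le\epsilon^{a+1}+4^a\delta_0^{a/2}+4^a\epsilon^{3a/2},$$

which is false for small $\epsilon$.

*Step 2. Choice of the tuple.*

Call a tuple *exceptional* if some $k/3=8b$ of its entries are all bad, or all lie in one remainder of size less than $\sqrt\epsilon$, or all lie in one $P_e$ of size less than $\sqrt\epsilon$. Treat the remainders of size $\ge\delta_0$ separately, and use (5) for the other sets. The proportion of exceptional tuples is at most

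$$2^k\big(\epsilon^{8b}+\delta_0^{-\gamma}\epsilon^{4b}+\delta_0^{4b}+\epsilon^{2b}\big)<\epsilon^b.$$

There are therefore more classes than exceptional tuples. Choose $T$ in a class with no exceptional member. Let $\mathcal F$ consist of $\mathcal F_0$ and the sets $\mathcal E(t)$ for the good entries $t$ of $T$.

Let $h\in C(T)$. Suppose first that $S\cap h^{-1}S$ has size at least $\sqrt\epsilon$. By Step 1, some $hP_e\cap P_f$ with $e,f\in\mathcal F_0$ has size at least $(\sqrt\epsilon-2\epsilon)/(aq)^2>\delta_0$. Then $[heh^{-1},f]=0$ by (a).

Otherwise $R(h)=R_e(h)$ has size less than $\sqrt\epsilon$. So more than $2k/3$ entries of $T$ satisfy $t\in P_e$ and $ht\in P_{heh^{-1}}$. Neither $T$ nor $hT$ is exceptional, so both sets have size at least $\sqrt\epsilon$. One of these entries is good, whence $e\in\mathcal F$. By Step 1, $P_{heh^{-1}}$ meets some $P_f$ with $f\in\mathcal F_0$ in size greater than $\delta_0$. Again (a) applies. Q.E.D.

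## IV. Orthogonal groups and their subquotients.

**Lemma 7.** *Let $\Gamma$ be the connected adjoint group of a compact simple Lie algebra $\mathfrak s$, acting on $\mathfrak s\otimes\mathbb C$. For any projections $e,f$, some $h\in\Gamma$ has $[heh^{-1},f]\ne0$.*

Proof. Otherwise the conjugates of $e$ generate an invariant self-adjoint algebra that commutes with $f$. Since $\Gamma$ is connected and irreducible, the center of this algebra consists of scalars. So it is $\operatorname{End}(V_1)\otimes1$ for a decomposition $V_1\otimes V_2$ with both dimensions at least 2.

Derivations of a matrix algebra are inner, so $\mathfrak s$ acts as $\pi_1\otimes1+1\otimes\pi_2$. Irreducibility makes both representations nontrivial, hence faithful. For an orthonormal basis $(X_i)$ of $\mathfrak s$, the operator $\sum\pi_1(X_i)\otimes\pi_2(X_i)$ is nonzero, has trace zero, and commutes with $\mathfrak s$. This contradicts Schur's lemma. Q.E.D.

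A *$k$-cut* of a set $S$ in a group is a nonempty set $S\cap S\gamma_2\cap\dots\cap S\gamma_k$. A $k'$-cut of a $k$-cut is a $kk'$-cut.

**Lemma 8.** *Every finite nonempty $S\subset O(n)$ has a $k$-cut lying in a left coset of a closed subgroup whose identity component is a torus. Both $k$ and the number of components are bounded in terms of $n$.*

Proof. We use the standard uniformity of semialgebraic sets [3]. A set of bounded complexity has boundedly many components, each of bounded complexity. A fixed first-order formula applied to such sets defines another such set.

Suppose $S$ lies in a closed subgroup $H$ of bounded complexity; initially $H=O(n)$. Translate so that $1\in S$. Assume that the identity component $H^0$ is not abelian, and let $\pi$ be its action on a simple ideal of its Lie algebra.

Apply the Isolation Theorem to $\pi(S\cap H^0)$, obtaining $T$. Lift $T$ to $t_1,\dots,t_k\in S\cap H^0$, and form the cut $S'=\bigcap St_i^{-1}t_1$. Every $x\in S'\cap H^0$ has $\pi(xt_1^{-1})\in C(T)$.

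Now $C(T)$ lies in the zero set of a polynomial of bounded degree. In case (i) take the product of the $\|h-h_i\|^2$, and in case (ii) the product of the $\|[heh^*,f]\|^2$, using Hilbert–Schmidt norms. By Lemma 7 and analyticity, this product does not vanish identically on $\pi(H^0)$. The entries of $\pi$ are quadratic polynomials.

Consider the functions on $H$ that are polynomials of a suitable bounded degree on each component. They form a space of bounded dimension, invariant under right translation. Let $I(S')$ be the subspace vanishing on $S'$. We have just shown that $I(S')\ne0$.

Replace $S'$ by a 2-cut as long as this enlarges $I(S')$. That happens boundedly often. At the end, each $\gamma\in S'^{-1}S'$ satisfies

$$I(S'\gamma)\subset I(S'\cap S'\gamma)=I(S'),$$

and equality holds by dimension. The common zero set $V$ of $I(S')$ therefore has $V\gamma=V$. Since $\emptyset\ne V\ne H$, its right stabilizer is a proper closed subgroup of $H$. This subgroup has bounded complexity, and one of its left cosets contains $S'$.

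Repeat with the new subgroup. Each step lowers the dimension, or keeps the dimension and lowers the number of components. The number of steps in any one dimension is at most the number of components on first reaching it. So the process ends after boundedly many steps. Q.E.D.

**Theorem.** *$\rho(O(n))$ is finite.*

Proof. Let $f\ne0$, and apply Lemma 8 to its support. We get a nonzero product $a(x)=\prod_{i\le k}f(x\gamma_i^{-1})$ supported in a coset of a group $H$. Lemmas 1 and 2 bound $\rho(H)$ in terms of $n$.

Let $f'$ have the same correlations as $f$ up to degree $(k+1)\rho(H)$, and form $a'$ in the same way. The correlation of degree 2 shows that $a'$ is also supported in one coset of $H$. Translate both supports into $H$.

The family consisting of $a$ and the functions $a(x)f(x\omega)$, for $\omega\in O(n)$, has the same correlations as the primed family up to degree $\rho(H)$. So a single $u$ carries one family to the other. At any $x$ with $a'(x)\ne0$, this gives $f'(x\omega)=f(ux\omega)$ for all $\omega$. Q.E.D.

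Figures with continuous symmetries require the following extension.

**Lemma 9.** *There is a number $r(d)$ such that $\rho(N/H)\le r(d)$ for every compact connected subgroup $H$ of $G$, where $N$ is its normalizer.*

Proof. We may take $G$ to be the full isometry group, and assume that $H$ fixes the origin. Let $V$ be its fixed subspace. Then $N/H=\operatorname{Isom}(V)\times N_1/H$, where $N_1$ is the normalizer in $O(V^\perp)$. The first factor is an extension of $O(V)$ by a torsion-free abelian group.

Let $Z$ be the centralizer of $H$ in $O(V^\perp)$. Every coset of $H$ in $N_1$ contains an element normalizing a fixed maximal torus of $H$. Such an element permutes the at most $d$ weights of that torus. If it fixes them all, it centralizes the torus, and so induces an inner automorphism of $H$. Thus the normal subgroup $ZH$ has index at most $d!$ in $N_1$.

It remains to consider $ZH/H=Z/(Z\cap H)$. The center $Z_0$ of $Z$ contains $Z\cap H$. Conjugation on the linear span of $Z$ embeds $Z/Z_0$ in $O(d^2)$. The character group of $Z_0$ is generated by $d$ elements, so the finite subgroups of $Z_0/(Z\cap H)$ are too. Apply the preceding theorem and Lemmas 1 and 2. Q.E.D.

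## V. From pictures to finite sets.

We now prove the Main Theorem, with $r=r(d)$ and

$$k(d)=2r(\dim G+1).$$

The idea is that requiring a probe point to lie on a boundary removes one degree of freedom of the motion. Enough such requirements leave finitely many positions, up to symmetry.

Let $F,F'$ have the same spectrum of order $k(d)$. We may assume that both are nonzero. By the coarea formula [8], there is a countable dense set $\Sigma$ of positive levels at which $A_s=\{F>s\}$ and $A'_s=\{F'>s\}$ have finite perimeter.

Let $H,H'$ be the identity components of the symmetry groups of $F,F'$ in $G$. They are compact, since symmetries fix the centroid. Assume $\dim H\le\dim H'$, and put $q=\dim G-\dim H$.

*Step 1. What the spectrum determines.* For $s\in\Sigma$ and a smooth compactly supported $\varphi$, put

$$\Phi_{s,\varphi}(g)=\int\varphi(x)1_{A_s}(gx)\,dx.$$

This function is smooth, compactly supported, and constant on the cosets $Hg$. Differentiating it along a left-invariant vector field $X$ only changes $\varphi$, in a way independent of $F$.

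For finite measures on $G$, let $\langle\mu_1,\dots,\mu_j\rangle$ be the image of their product under

$$(g_1,\dots,g_j)\mapsto(g_1^{-1}g_2,\dots,g_1^{-1}g_j).$$

If the measures have densities $u_i$, this has density $\int u_1(g)u_2(g\gamma_2)\cdots u_j(g\gamma_j)\,dg$. Suppose $2\le j\le2r$ and each $u_i$ is a linear combination of nonempty products of at most $q+1$ functions $\Phi$. Then $\langle\mu_1,\dots,\mu_j\rangle$ is determined by the spectrum. Hence it equals the measure formed in the same way from $F'$.

The fields $X$ with $X\Phi(1)=0$ for all $\Phi$ are those whose flows preserve every $A_s$ up to a null set. They form the Lie algebra of $H$. We can therefore fix fields $X_1,\dots,X_q$ and levels $s_1,\dots,s_q$ such that

$$J_\varphi=\det\big(X_a\Phi_{s_i,\varphi_i}\big)_{a,i\le q}$$

is not identically zero for some $\varphi_1,\dots,\varphi_q$.

If $\dim H'>\dim H$, every $J'_\varphi$ vanishes. This is impossible, since $\int J_\varphi^2=\int J_\varphi'^{\,2}$. So the dimensions are equal.

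*Step 2. Slicing.* Let $\omega$ be the smooth density on $H\backslash G$ obtained by pushing Haar measure forward. The fields $X_a$ descend to $H\backslash G$; put $\kappa=\omega(X_1,\dots,X_q)\ge0$. Let $m_z$ be the $H$-invariant probability on a coset $z$. We claim that

$$J_\varphi\,dg=\int_{(\mathbb R^d)^q}\prod_i\varphi_i(x_i)\ \sigma_x\ dx,\qquad\sigma_x=\sum_zc_x(z)\,m_z,\tag{6}$$

where $\sigma_x$ does not depend on $\varphi$, the sum is finite for almost every $x$, and

$$c_x(z)\in\{0,\pm\kappa(z)\}.$$

Work in a chart $z$ of $H\backslash G$ with a smooth section $g(z)$. The vector fields $\xi_a(y)=(\partial g/\partial z_a)g^{-1}y$ on $\mathbb R^d$ have divergence zero. Let $B_i$ be the reduced boundary of $A_{s_i}$, with inner normal $\nu_i$. The Gauss–Green formula [8] gives

$$\frac{\partial\Phi_{s_i,\varphi_i}}{\partial z_a}=\int_{B_i}\varphi_i(g(z)^{-1}y)\,\langle\xi_a(y),\nu_i(y)\rangle\,d\mathcal H^{d-1}(y).$$

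Taking determinants,

$$J_\varphi\,\omega=\pm\kappa(z)\left(\int_{B_1\times\dots\times B_q}\prod_i\varphi_i(g(z)^{-1}y_i)\,W(z,y)\,dy\right)dz.$$

Here $W=\det\langle\xi_a(y_i),\nu_i(y_i)\rangle$, the measure $dy$ is the product of the surface measures, and the sign depends only on $z$.

Up to a null set, each $B_i$ is a countable disjoint union of Borel pieces of $C^1$ hypersurfaces [8]. On products of these pieces consider the map

$$(z,y)\longmapsto x=(g(z)^{-1}y_1,\dots,g(z)^{-1}y_q).$$

Its source and target both have dimension $qd$. Its derivative is an isometry on the directions tangent to the $B_i$, and its normal block has determinant $\pm W$. So its Jacobian is $|W|$.

The area formula turns the integral into an integral over $x$ of a sum over preimages. Each preimage contributes $\pm\kappa(z)\operatorname{sgn}W$, and $z,x$ together determine $y$. Partitioning $H\backslash G$ into a locally finite family of pieces of charts gives (6).

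When $x$ ranges over a bounded set, $z$ stays in a compact set. There $|W|$ is integrable, because the perimeters are finite. Hence the number of nonzero terms in $\sigma_x$ is a locally integrable function of $x$. This proves the claim. The same argument applies to $F'$.

*Step 3. A single slice.* Let each $\varphi_i$ run through a standard approximate identity at $x_i$. Apply Lebesgue's differentiation theorem to the total variation of $\sigma_x$, and to its values on a countable dense set of test functions. For almost every $x$, we find that $J_\varphi\,dg\to\sigma_x$ and $J'_\varphi\,dg\to\sigma'_x$ weakly, with bounded masses and with supports in a fixed compact set.

Some $J_\varphi$ is nonzero, so we can fix such an $x$ with $\sigma_x\ne0$. Write $\sigma,\sigma'$ for the two limits. By Step 1 and passage to the limit,

$$\langle\mu_1,\dots,\mu_j\rangle=\langle\mu'_1,\dots,\mu'_j\rangle\qquad(2\le j\le2r)\tag{7}$$

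whenever each $\mu_i$ is $\sigma$ or a product $\Phi\sigma$.

Replacing a picture by a congruent one translates its measures on the left and conjugates its symmetry group. This does not affect (7). We may therefore assume that the coset $H$ itself occurs in $\sigma$. Let $N$ be the normalizer of $H$.

*Step 4. Reading off finite correlations.* Two cosets of connected compact subgroups of equal dimension either coincide or meet in a set that is null for the invariant probability on each. Write $\sigma=\sum c_i\,m_{Hg_i}$, with distinct cosets. Then $\langle\sigma,\sigma\rangle$ is a combination of the invariant probabilities on the sets $g_i^{-1}Hg_l$. Its mass on $H$ is

$$\sum_{g_i\in N}c_i^2>0.$$

By (7), some $g_i'^{-1}H'g'_l$ equals $H$. Then $g_i'^{-1}H'g'_i=H$. After moving $F'$, we may assume that $H'=H$.

Let $c,c'$ be the coefficient functions of $\sigma,\sigma'$, restricted to the group $N/H$. Left multiplication by $N$ preserves $\omega$ and the fields $X_a$. So $\kappa$ is constant on $N/H$, and this constant is positive because $H$ occurs in $\sigma$. Dividing by it, we may take $c,c'$ to have values in $\{0,\pm1\}$.

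Evaluate (7) on $H\gamma_2\times\dots\times H\gamma_j$, with $\gamma_i\in N$. By the same observation about cosets, only cosets contained in $N$ contribute. It follows that the family consisting of $c$ and the $c\,\Phi$ has the same correlations on $N/H$ as the primed family, in degrees 2 through $2r$.

Fix representatives $g$ of the finitely many cosets on which $c$ or $c'$ is nonzero. Let $\varphi$ run through an approximate identity at a point $y$. Outside one null set of $y$, we have $\Phi_{s,\varphi}(g)\to1_{A_s}(gy)$ for all these $g$ and all $s\in\Sigma$, and likewise for $F'$.

Pass to this limit and use each factor twice. The functions

$$c(g)^2,\qquad c(g)^2\,1_{A_s}(gy)$$

form a family of finitely supported functions on $N/H$ with values 0 and 1. Their correlations agree with those of the primed family in degrees 1 through $r$.

By Lemma 9, one translation carries the first family to the second. Evaluating at a point of the support of $c'$, we obtain $g,g'\in G$ with

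$$1_{A'_s}(g'y)=1_{A_s}(gy)$$

for all $s\in\Sigma$ and almost every $y$. Since $\Sigma$ is dense, $F'\circ g'=F\circ g$ almost everywhere. Q.E.D.

## VI. Applications and limitations.

Proof of Corollary 1. Cover $X$ by finitely many compact subsets of diameter less than $\epsilon/2$. The $\epsilon$-neighborhood of each is star-shaped with respect to a ball, and so has Lipschitz boundary. Their union $X^\epsilon$ therefore has finite perimeter.

Being a closed union of balls, $X^\epsilon$ is the support of its own Lebesgue measure. So the congruence given by the Main Theorem is exact. As $\epsilon\to0$ these congruences stay in a compact subset of $G$, and any limit carries $X$ onto $Y$. Q.E.D.

*The Order of Congruence.* The *order* of a predicate [14] is the least degree of a polynomial in the cell variables whose comparison with a threshold decides it.

**Corollary 2.** *On any finite retina of cubical cells in $\mathbb R^d$, the predicate "$X$ is congruent to $Y$" has order at most $2k(d)$. In the plane, "$X$ is symmetric about some line" has order at most $2k(2)$.*

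Proof. Each value of the spectrum is a polynomial of degree at most $k(d)$ in the cell variables. Spectra of solids are bounded and continuous. Hence

$$Q(X,Y)=\int\big(\operatorname{Sp}_X(x)-\operatorname{Sp}_Y(x)\big)^2e^{-|x|^2}\,dx$$

is a polynomial of degree at most $2k(d)$, and $Q\le0$ exactly when the figures are congruent.

For the second statement, use orientation-preserving motions and let $Y$ be a mirror image of $X$. An orientation-reversing symmetry of a nonempty plane figure fixes its centroid, and so is a reflection. Q.E.D.

Symmetry heads the list of predicates that were expected in [14, §VI] to have unbounded order.

Example (i). *The order must exceed $d$ when $d\ge2$.* Let $A_1,\dots,A_d$ be small balls of different radii, centered at the points $10e_i$. Let $A_0$ be the union of still smaller equal balls about the even vertices of $\{\pm1\}^d$, and let $A'_0$ use the odd vertices.

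A congruence from $A_0\cup A_1\cup\dots\cup A_d$ to $A'_0\cup A_1\cup\dots\cup A_d$ would fix every $10e_i$ and the origin, so there is none. Expand the spectrum of order $d$ according to the piece met by each probe point. Every term omits a piece. A term omitting $A_0$ is the same for both figures. A term omitting $A_i$ is matched by reflection in the $i$th coordinate. So the two spectra, taken over all isometries, agree.

Example (ii). *The thresholds cannot be replaced by products of gray values.* Let $k\ge2$, and let $a$ be a nonzero, nonnegative smooth function supported in $[1,2]$. In polar coordinates put

$$F_\pm=a(r)\,(3+\cos\theta\pm\cos k\theta).$$

These pictures have different maxima, so they are not congruent. A vanishing sum of at most $k$ frequencies from $\{0,\pm1,\pm k\}$ uses $k$ and $-k$ equally often. Thus the rotation averages of $\prod_{i\le j}F_\pm(gx_i)$ agree for every $j\le k$, and so do the integrals over $G$. No fixed number of these ordinary moments determines all smooth pictures.
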